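# When Can Balance Be Refuted? A Sharp Threshold for Testing the Balanced Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Balanced Stochastic Block Model (BSBM) explains the signs of a network by two meta-groups that tend to be friendly inside and hostile across. We ask whether data can refute this explanation when the number of communities is unrestricted. Our alternatives are signed block models with a fixed number of communities of linear size, edge probabilities of order $d/n$ with $d\gg\log^4n$, and sign biases on the scale $d^{-1/2}$ that connect the communities. Their labels are given, or are exactly recoverable from the unsigned network. The answer is governed by a Perron eigenvalue $\Lambda$ that ignores the directions of the biases. If $\Lambda<1$, then however unbalanced the model is, a BSBM with twice as many communities imitates it and no test is consistent. If $\Lambda>1$, a spectral test that is valid under every BSBM detects all violations of balance larger in order than the parametric rate $(nd)^{-1/2}$. This rate is optimal.

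## 1 Introduction

Signed networks record friendly and hostile relations. By the theorem of Harary (1953), every cycle of such a network has positive sign exactly when the nodes split into two factions, with positive edges inside and negative edges across. Tang and Zhu (2025) introduced a stochastic version of this structure. Chen, Tang and Zhu (2026) built it into the BSBM, where each community belongs to one of two *meta-groups* and the expected sign of every edge agrees with the meta-groups of its endpoints. This constraint is all that separates the BSBM from a general signed stochastic block model (SBM), so it is natural to ask whether it can be tested.

Existing tests address other hypotheses. Feng et al. (2022), whose test Chen, Tang and Zhu apply before fitting their model, take the *absence* of balance as the null. Chen, Wang and Tang (2024) give confidence intervals for the proportion of balanced triangles. An excess of balanced triangles does not imply two meta-groups, since three mutually hostile camps also produce one. Closest in aim is the work of Gallo, Garlaschelli and Squartini (2024), who select a signed SBM and read balance off its fitted block probabilities.

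Block averages, however, can refute balance only for the partition on which they are computed. Each fitted community might contain members of both meta-groups, and averaging a balanced model over such communities can give any sign pattern. A test of the BSBM has to exclude all these finer explanations. We know of no earlier test that does so. We make three contributions.

1. **An obstruction.** A signed SBM with moderate biases and signal strength $\Lambda<1$ has a *balanced twin* with twice as many communities. No test separates the two consistently, even when the labels are revealed. The bound is nonasymptotic and holds at every sparsity.
2. **A test.** Under balance, reversing the signs of a prespecified set of edges cannot increase the expected trace of a matrix exponential. This leads to a test whose level holds for all models with independent edges and two meta-groups, with any number of communities.
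3. **A sharp threshold.** For the alternatives described in the abstract, the test is consistent when $\Lambda>1$ and the violation of balance is $\gg(nd)^{-1/2}$. Thus leaving the null partition unrestricted makes consistent testing impossible below the threshold, and costs nothing in rate above it.

The quantity $\Lambda$ is known as a Kesten–Stigum threshold for detecting planted groups against *pure noise* (Lelarge, Massoulié and Xu, 2015; Pak, Ko and Krzakala, 2023; Mergny, Ko and Krzakala, 2024; Bandeira et al., 2024). Here the planted structure is the null hypothesis, and it has an unknown strength on every edge. The twin is a form of quiet planting (Krzakala and Zdeborová, 2009). The main new step is to compare two top eigenvalues on the scale of their fluctuations, uniformly over this null.

Section 2 states the problem, Section 3 constructs the twin, Section 4 presents the test, and Section 5 gives the threshold. Section 6 concludes. Proofs are in the Appendix.

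## 2 The Testing Problem

Let $A\in\{-1,0,1\}^{n\times n}$ be symmetric with zero diagonal. We write $|A|$ for the entrywise absolute value and $\circ$ for the entrywise product. A law of $A$ is *balanced* if the entries above the diagonal are independent and, for some $\nu\in\{\pm1\}^n$,
$$\nu_i\nu_j\,\mathbb E A_{ij}\ge0\qquad\text{for all }i<j .$$
Let $\mathcal B_n$ be the set of balanced laws. Every BSBM is balanced given its labels, and every balanced law is a BSBM with $n$ singleton communities. A test has *level $\alpha$* if it rejects with probability at most $\alpha$ under each law in $\mathcal B_n$, and hence under each mixture of such laws.

The alternative $\mathbb P_m$ is a signed SBM with fixed labels $z\in[K]^n$ and community sizes $n_\ell$. Its entries are independent, with
$$\mathbb P_m(A_{ij}=\pm1)=P_{z_iz_j}\,\frac{1\pm m_{z_iz_j}}2 .$$
Here $P$ holds the edge probabilities and $m$ the mean signs. A test may use $z$. Under the null, $z$ need have no relation to the true communities.

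The *sign graph* of $m$ has vertex set $[K]$ and an edge or loop wherever $m_{\ell\ell'}\ne0$. A component is *frustrated* if no $s\in\{\pm1\}^K$ satisfies $s_\ell s_{\ell'}m_{\ell\ell'}\ge0$ throughout it. We measure the violation of balance by
$$\varepsilon(m)=\min_{s\in\{\pm1\}^K}\ \max_{\ell,\ell'}\ (-s_\ell s_{\ell'}m_{\ell\ell'})_+ .$$

## 3 Balanced Twins

We give each node a hidden fair coin $\nu_i$ and change the mean of $A_{ij}$ from $P_{z_iz_j}m_{z_iz_j}$ to
$$P_{z_iz_j}\big(m_{z_iz_j}+|m_{z_iz_j}|\,\nu_i\nu_j\big).\tag{1}$$
This number is zero or has the sign of $\nu_i\nu_j$, so the coins act as meta-groups. Averaging over the coins restores the original mean.

**Theorem 1.** *Suppose $|m_{\ell\ell'}|+2P_{\ell\ell'}m_{\ell\ell'}^2\le1$ for all $\ell,\ell'$. Let $U$ be a union of components of the sign graph that contains all frustrated ones. Suppose that*
$$\Lambda_n=\lambda_{\max}\left[\sqrt{n_\ell n_{\ell'}}\ \frac{P_{\ell\ell'}m_{\ell\ell'}^2}{1-P_{\ell\ell'}m_{\ell\ell'}^2}\right]_{\ell,\ell'\in U}<1 .$$
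*Then there is a mixture $\mathbb Q$ of BSBMs, each with at most $2K$ communities, such that*
$$\mathbb E_m\big[(d\mathbb Q/d\mathbb P_m)^2\big]\le(1-\Lambda_n)^{-K/2}.$$
*Hence every level-$\alpha$ test has power at most $1-(1-\alpha)^2(1-\Lambda_n)^{K/2}$ against $\mathbb P_m$.*

The proof is in Appendix A. As an example, take an Erdős–Rényi graph with edge probability $20/n$ and make each edge negative with probability $0.6$. For large $n$ the excess of hostility is unmistakable, and the expected sign of a triangle is negative. Yet for every $n\ge1000$, no test of balance at level $0.05$ has power $0.6$.

**Remark 1.** We may take $U=[K]$ even when $m$ is balanced. If $K$ is fixed and $\Lambda_n$ stays bounded away from one, every event whose probability tends to one under $\mathbb P_m$ does so under $\mathbb Q$. A method that recovers the meta-groups of $\mathbb P_m$ then reports the same groups under the twin, whose true meta-groups are independent coin flips.

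## 4 The Sign-Flip Test

Let $H$ be a symmetric $n\times n$ weight matrix that depends only on $|A|$ and $z$. Put $w=\max_{ij}|H_{ij}|$ and
$$D(H)=\operatorname{diag}\Big(\sum_jH_{ij}^2|A_{ij}|\Big),\qquad M(H)=H\circ A-D(H).$$
The diagonal correction comes from the Bethe Hessian (Saade, Krzakala and Zdeborová, 2014), in the form used by Pak, Ko and Krzakala (2023). The matrix $M(|H|)$ is a weighted version of the observed network. The matrix $M(H)$ is the same network with the signs reversed wherever $H_{ij}<0$.

**Proposition 1.** *Under any balanced law and for any $\beta\ge0$,*
$$\mathbb E\big[\operatorname{tr}e^{\beta M(H)}\,\big|\,|A|\big]\le\mathbb E\big[\operatorname{tr}e^{\beta M(|H|)}\,\big|\,|A|\big].$$

This is an averaged form of the diamagnetic inequality, related to the spectral criterion for exact balance of Acharya (1980). It suggests rejecting balance when reversing some signs makes the network look more polarized.

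Let $\lambda(H)$ be the largest eigenvalue of $M(H)$, let $\gamma(H)$ be its distance to the second largest, and let $v$ be a top unit eigenvector. Define
$$\Delta(H)=\lambda(H)-\lambda(|H|),\qquad N(H)=\max_i\Big(\sum_jH_{ij}^2|A_{ij}|\,v_j^2\Big)^{1/2}.$$
We use two rejection events. The first is
$$\mathcal R_1(H,\alpha)=\Big\{\Delta(H)>17\,w\sqrt{\log(4n/\alpha)}\Big\}.$$
The second, $\mathcal R_2(H,\delta,\alpha)$, uses $N$ as a standard error. It occurs when
$$w\le(\log n)^{-2},\qquad\|D(H)\|\le1/\delta,\qquad\min\{\gamma(H),\gamma(|H|)\}\ge\delta,$$
and
$$\Delta(H)>3\alpha^{-1/2}\big(N(H)+N(|H|)+1/n\big).$$

**Theorem 2.** *Let $\alpha,\delta\in(0,1)$. Under every balanced law:*

*(a) $\Pr(\mathcal R_1(H,\alpha))\le\alpha$ for all $n$;*

*(b) $\Pr(\mathcal R_2(H,\delta,\alpha))\le\alpha$ for all $n\ge n_0(\delta,\alpha)$, where $n_0$ depends on neither $H$ nor the law.*

The proofs are in Appendix B. The regularity conditions in $\mathcal R_2$ are checked on the data and are not assumed of the null.

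Good weights are roughly proportional to the unknown $m$. To adapt to it, we search through a fixed list.

> **Algorithm 1 (Sign-flip test).**
> 1. Fix an enumeration $(h_k,\delta_k)_{k\ge1}$ of all pairs consisting of a rational symmetric $K\times K$ matrix and a rational number in $(0,1)$. Put $\alpha_k=2^{-k-1}\alpha$.
> 2. Let $\hat d$ be the average degree, rounded up to a positive integer. Put $(H_k)_{ij}=(h_k)_{z_iz_j}/\sqrt{\hat d}$.
> 3. Reject if, for some $k\le\log n$, either $\mathcal R_1(H_k,\alpha_k)$ occurs, or $n\ge n_0(\delta_k,\alpha_k)$ and $\mathcal R_2(H_k,\delta_k,\alpha_k)$ occurs.

By Theorem 2 and a union bound, Algorithm 1 has level $\alpha$ for every $n$. It uses at most $2\log n$ eigendecompositions. The enumeration serves the asymptotic theory, and we have not tuned it or the constants for small networks.

## 5 The Sharp Threshold

**Assumption 1.** The number $K$ is fixed and $n_\ell/n\to\pi_\ell>0$. The edge probabilities are $P=(d/n)B$, where $B$ is fixed with positive entries, $\pi^\top B\pi=1$, and $d/\log^4n\to\infty$. The mean signs $m=m_n$ satisfy $\sqrt d\,m_n\to\mu$.

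For a symmetric $K\times K$ matrix $\theta$, let $\rho(\theta)$ be the largest eigenvalue of $[\sqrt{\pi_\ell\pi_{\ell'}}\,\theta_{\ell\ell'}]$. Define
$$\Lambda(\mu)=\rho(B\circ\mu\circ\mu).$$
Let $\Lambda^*(\mu)$ be the largest value of $\Lambda(\mu^{\mathcal C})$ over the frustrated components $\mathcal C$ of $\mu$, where $\mu^{\mathcal C}$ is $\mu$ with the entries outside $\mathcal C\times\mathcal C$ set to zero. It is zero if there is no such component. A test is *consistent* if its power against $\mathbb P_{m_n}$ tends to one.

**Theorem 3.** *Let Assumption 1 hold and fix $\alpha\in(0,1)$.*

*(a) Suppose $m_n=\mu/\sqrt d$. If $\Lambda^*(\mu)>1$, Algorithm 1 is consistent. If $\Lambda^*(\mu)<1$, no level-$\alpha$ test is consistent.*

*(b) Suppose the sign graph of $\mu$ is connected and $\Lambda(\mu)\ne1$. A consistent level-$\alpha$ test exists if and only if*
$$\Lambda(\mu)>1\qquad\text{and}\qquad\sqrt{nd}\ \varepsilon(m_n)\to\infty .$$
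*In that case Algorithm 1 is consistent.*

The proof is in Appendix C. For three equal camps of equal expected degree, with mean sign $\eta>0$ inside and $-\eta$ across, the threshold is $d\eta^2=1$.

Part (b) shows how abrupt the transition is. A block average has standard error of order $(nd)^{-1/2}$. Below the threshold, a violation of order $\sqrt n$ standard errors does not suffice to refute balance. Above it, any diverging number of standard errors does. The obstruction uses only $2K$ communities, so allowing more than $2K$ under the null changes neither the threshold nor the rate.

**Corollary 3.1.** *Let $\hat z$ be computed from $|A|$. Suppose that under $\mathbb P_{m_n}$ it equals $z$ up to relabeling, with probability tending to one. Then Algorithm 1 run with $\hat z$ has level $\alpha$ and is consistent in the cases stated in Theorem 3.*

Indeed, Theorem 2 allows the weights to depend on $|A|$, and there are finitely many relabelings. When $B$ is nonsingular, spectral clustering provides such a $\hat z$ (Su, Wang and Zhang, 2020).

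## 6 Conclusion

For block alternatives with known or recoverable labels and degree $d\gg\log^4n$, we have located the threshold at which the two-meta-group assumption becomes refutable. When the sign graph is connected, the threshold depends only on the strength of the signs, and the parametric rate is attained as soon as it is crossed.

Theorem 1 also applies to bounded degrees and to labels that are visible only through the signs. We have not proved a matching upper bound in either setting. The critical case $\Lambda=1$ also remains open.

## Appendix A: Proof of Theorem 1

Write $P_{ij}=P_{z_iz_j}$ and $m_{ij}=m_{z_iz_j}$. Nodes with labels in $U$ receive independent uniform signs $\nu_i$. The other nodes receive $\nu_i=s_{z_i}$, where $s$ balances the components outside $U$.

Given $\nu$, draw the entries independently. For pairs with both labels in $U$, use
$$\mathbb Q_\nu(A_{ij}=a)=\mathbb P_m(A_{ij}=a)\big(1+\nu_i\nu_jg_{ij}(a)\big),\qquad g_{ij}(a)=\frac{|m_{ij}|(a-P_{ij}m_{ij})}{1-P_{ij}m_{ij}^2}.$$
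All other pairs keep their law. The hypothesis gives $|g_{ij}|\le1$, and $\mathbb E_mg_{ij}(A_{ij})=0$, so $\mathbb Q_\nu$ is a probability law.

Since $\operatorname{Var}_mA_{ij}=P_{ij}(1-P_{ij}m_{ij}^2)$, the modified entries have mean (1). Pairs with exactly one label in $U$ have mean zero. Hence $\mathbb Q_\nu$ is a BSBM with communities $(z_i,\nu_i)$ and meta-groups $\nu$. Let $\mathbb Q=\mathbb E_\nu\mathbb Q_\nu$ and $L=d\mathbb Q/d\mathbb P_m$.

Put $S_{ij}=P_{ij}m_{ij}^2/(1-P_{ij}m_{ij}^2)$ when both labels are in $U$, including when $i=j$, and $S_{ij}=0$ otherwise. Then $S$ has rank at most $K$ and largest eigenvalue $\Lambda_n$. For the modified pairs, $S_{ij}=\mathbb E_mg_{ij}(A_{ij})^2$. Let $S_+$ be the positive semidefinite part of $S$, let $\xi$ be uniform on $\{\pm1\}^n$, and let $Z$ be a standard Gaussian vector. Using two independent copies of $\nu$,
$$\mathbb E_mL^2=\mathbb E\prod_{i<j}(1+S_{ij}\xi_i\xi_j)\le\mathbb Ee^{\xi^\top S_+\xi/2}=\mathbb E\prod_i\cosh\big((S_+^{1/2}Z)_i\big)\le\mathbb Ee^{Z^\top S_+Z/2}.$$
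The last expression equals $\det(I-S_+)^{-1/2}\le(1-\Lambda_n)^{-K/2}$.

For a level-$\alpha$ test $\phi$, Cauchy–Schwarz gives
$$(1-\alpha)^2\le\big(\mathbb E_{\mathbb Q}(1-\phi)\big)^2\le\mathbb E_mL^2\cdot\mathbb E_m(1-\phi).\qquad\square$$

## Appendix B: Validity of the Test

A quantity is *negligible* if it is $O(n^{-C})$ for every $C$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

Throughout this appendix we condition on $|A|$. Then $H$ and $D(H)=D(|H|)$ are fixed, and the signs $A_e$ of the present edges $e=\{i,j\}$ are independent. Sums over $e$ run over present edges.

### B.1 Proof of Proposition 1

Conjugation by $\operatorname{diag}(\nu)$ preserves traces, so we may assume $\mathbb EA_e\ge0$ for all $e$. Take $c\ge\|D(H)\|$ and expand $\operatorname{tr}(M(H)+cI)^k$ over closed walks. Each term is a product of nonnegative diagonal entries, weights $H_e$, and a monomial in the signs. The mean of the monomial is the product of $\mathbb EA_e$ over the edges used an odd number of times, which is nonnegative. Replacing $H$ by $|H|$ therefore cannot decrease the mean of any term. Multiply by $e^{-\beta c}\beta^k/k!$ and sum over $k$. $\square$

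### B.2 Proof of Theorem 2(a)

We use the convex distance inequality of Talagrand (1995) in the following form. If $f$ is a convex $L$-Lipschitz function of independent variables in $[-1,1]$, with median $q$, then
$$\mathbb Ee^{(f-q)_+^2/(16L^2)}\le2,\qquad\Pr\big(\pm(f-q)\ge t\big)\le2e^{-t^2/(16L^2)}.\tag{2}$$

We may assume $w>0$. Both $\lambda(H)$ and $\lambda(|H|)$ are convex and $\sqrt2w$-Lipschitz in the signs. Let $q_1$ and $q_2$ be their medians. Proposition 1, (2) and the inequality $\beta x\le8\beta^2w^2+x_+^2/(32w^2)$ give
$$\tfrac12e^{\beta q_1}\le\mathbb E\operatorname{tr}e^{\beta M(H)}\le n\,\mathbb Ee^{\beta\lambda(|H|)}\le2n\,e^{\beta q_2+8\beta^2w^2}.$$
Optimizing over $\beta$ yields $q_1-q_2\le w\sqrt{32\log(4n)}$.

By (2), each of $\lambda(H)-q_1$ and $q_2-\lambda(|H|)$ exceeds $w\sqrt{32\log(4/\alpha)}$ with probability at most $\alpha/2$. Since $3\sqrt{32}<17$, the claim follows. $\square$

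### B.3 Changing One Entry

**Lemma 1.** *Let a symmetric matrix $M$ have top eigenpair $(\lambda,v)$ and gap at least $\gamma>0$. Let $R$ equal $(\lambda I-M)^{-1}$ on $v^\perp$ and zero on $v$. For $i\ne j$ and $|x|\le\gamma/8$, put $E=x(\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top)$ and $a^2=v_i^2+v_j^2$. The top eigenpair $(\lambda',v')$ of $M+E$, with $v^\top v'\ge0$, satisfies*
$$\|v'-v\|\le C|x|a,\qquad|\lambda'-\lambda-2xv_iv_j|\le Cx^2a^2,\qquad\|v'-v-REv'\|\le Cx^2a^2,$$
*where $C$ depends only on $\gamma$.*

*Proof.* We have $\|(M+E-\lambda I)v\|=|x|a$, and all eigenvalues of $M+E$ except the first are at most $\lambda-7\gamma/8$. So the component of $v$ orthogonal to $v'$ has norm at most $8|x|a/(7\gamma)\le1/7$. This gives the first bound, and also $1-v^\top v'=O(x^2a^2)$.

The second bound follows from
$$(\lambda'-\lambda)\,v^\top v'=v^\top Ev'=2xv_iv_j+(Ev)^\top(v'-v).$$
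In particular $|\lambda'-\lambda|\le C|x|a^2$. Finally, apply $R$ to $(\lambda I-M)v'=Ev'+(\lambda-\lambda')v'$ to get
$$v'-v=REv'+(\lambda-\lambda')R(v'-v)-(1-v^\top v')v .$$
The last two terms are $O(x^2a^2)$. $\square$

### B.4 Proof of Theorem 2(b)

All constants and error terms here depend only on $\delta$ and $\alpha$. We may assume that $w\le(\log n)^{-2}$, that $\|D(H)\|\le1/\delta$, and that both gaps are at least $\delta$ with probability greater than $1/n$. Otherwise $\Pr(\mathcal R_2)\le1/n$.

A gap equals $2\lambda_1-(\lambda_1+\lambda_2)$, a difference of convex $O(w)$-Lipschitz functions. By (2), it lies within $\delta/4$ of a constant w.o.p. Hence both gaps are at least $\delta/2$ w.o.p.

In Steps 1 and 2, the symbols $\lambda,v,N$ refer to either of the two matrices, and $s^2=\mathbb EN^2\le w^2$. A superscript $e$ means that the sign of $e$ has been reversed. The Efron–Stein inequality gives $\operatorname{Var}f\le\mathbb E\sum_e(f-f^e)_+^2$.

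*Step 1: the variance of $\lambda$.* Using $v$ as a test vector, $(\lambda-\lambda^e)_+\le4|H_ev_iv_j|$. Therefore
$$\operatorname{Var}\lambda\le8\,\mathbb E\sum_iv_i^2\sum_jH_{ij}^2|A_{ij}|v_j^2\le8\,\mathbb EN^2.\tag{3}$$
This step uses neither balance nor the gap.

*Step 2: $N$ estimates $s$.* Work on the event that the gap is at least $\delta/2$. We may assume $N>0$. Let row $k$ attain the maximum in the definition of $N$, and put $y_j=H_{kj}^2|A_{kj}|v_j/N$. Then $\|y\|\le w$ and $y^\top v=N$, while $y^\top v^e\le N^e$ by Cauchy–Schwarz.

Put $u=Ry$, so that $\|u\|\le2w/\delta$, and $a_e^2=v_i^2+v_j^2$. Lemma 1 with $|x|=2|H_e|$ gives
$$(N-N^e)_+\le|y^\top(v^e-v)|\le2|H_e|\big(|u_iv^e_j|+|u_jv^e_i|\big)+CwH_e^2a_e^2 .$$
We have $H_e^2a_e^2\le2N^2$, so $\|v^e-v\|\le CN$. Also $\sum_eH_e^2a_e^2\le\|D(H)\|$. It follows that
$$\sum_e(N-N^e)_+^2\le C\sum_iu_i^2\sum_jH_{ij}^2|A_{ij}|(v_j^2+N^2)+Cw^2N^2\le Cw^2N^2 .$$
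Off the gap event the sum is at most $n^2$. Thus
$$\mathbb E(N-s)^2=2s(s-\mathbb EN)\le2\operatorname{Var}N\le Cw^2s^2+O(n^{-4}).\tag{4}$$

*Step 3: the mean of $\Delta$.* Let $s_1$ and $s_2$ be the values of $s$ for $H$ and $|H|$, and put $\sigma=s_1+s_2+1/n$. Take $\beta=10\delta^{-1}\log n$, so that $\beta w=O(1/\log n)$.

Put $Y=\lambda(|H|)-\mathbb E\lambda(|H|)$. By (2), $|\beta Y|\le1$ w.o.p. and $\mathbb Ee^{2\beta|Y|}=O(1)$. On the gap event, $\operatorname{tr}e^{\beta M(|H|)}\le(1+n^{-4})e^{\beta\lambda(|H|)}$. Use $e^x\le1+x+x^2$ for $|x|\le1$, and Cauchy–Schwarz on the exceptional events. With Jensen's inequality and Proposition 1, we get
$$e^{\beta\mathbb E\lambda(H)}\le\mathbb E\operatorname{tr}e^{\beta M(|H|)}\le e^{\beta\mathbb E\lambda(|H|)}\big(1+\beta^2\operatorname{Var}Y+O(n^{-4})\big).$$
By (3) and $s_2\le w$,
$$\mathbb E\Delta\le8\beta w\,s_2+O(n^{-4})=o(\sigma).$$

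*Step 4: conclusion.* By (4), the ratio $(N(H)+N(|H|)+1/n)/\sigma$ tends to one in probability. By (3), $\operatorname{Var}\Delta\le8\sigma^2$. Chebyshev's inequality now gives $\Pr(\mathcal R_2)\le8\alpha/9+o(1)$, uniformly in $H$, $|A|$ and the law. $\square$

## Appendix C: Proof of Theorem 3

### C.1 The Lower Bounds

Under Assumption 1, $m_n\to0$, so the first hypothesis of Theorem 1 holds for large $n$. In (a), take $U$ to be the union of the frustrated components, so that $\Lambda_n\to\Lambda^*(\mu)$. If there are none, the alternative is itself balanced. In (b), take $U=[K]$, so that $\Lambda_n\to\Lambda(\mu)$. When the limit is below one, Theorem 1 bounds the power away from one.

Next suppose that $nd\,\varepsilon(m_n)^2$ is bounded along a subsequence. Choose $s$ attaining $\varepsilon(m_n)$, and form $m'$ by setting the entries that disagree with $s$ to zero. Then $\mathbb P_{m'}$ is balanced, and
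$$\mathbb E_{m_n}\Big(\frac{d\mathbb P_{m'}}{d\mathbb P_{m_n}}\Big)^2=\prod_{i<j}\Big(1+\frac{P_{ij}(m_{ij}-m'_{ij})^2}{1-m_{ij}^2}\Big)\le e^{Cnd\,\varepsilon(m_n)^2}.$$
The Cauchy–Schwarz argument of Appendix A again rules out consistency.

### C.2 Locating the Top Eigenvalue

We use the following result. It combines Corollary 2.3 of Bandeira et al. (2024) with the universality theorem of Brailovskaya and van Handel (2024) and the formula of Lehner (1999). The latter two appear in Bandeira et al. as Theorem 2.4 and equation (1.6).

**Fact.** *Let $X$ be a symmetric $n\times n$ matrix with independent entries on and above the diagonal, and let $\bar X=X-\mathbb EX$. Suppose that $\mathbb E\bar X_{ij}^2=O(1/n)$ and $|\bar X_{ij}|=o(\log^{-2}n)$ uniformly. Then, for each fixed $t>0$, w.o.p. $\lambda_{\max}(X)$ is within $t$ of*
$$\lambda^\sharp=\inf_{Z\succ0}\lambda_{\max}\big(\mathbb EX+Z^{-1}+\mathbb E[\bar XZ\bar X]\big).$$

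Taking $Z=I$ for $X$ and $-X$ shows that each community block of $A$, and of $|A|-\mathbb E|A|$, has norm $O(\sqrt d)$ w.o.p.

W.o.p., $\hat d$ lies in a deterministic set of at most $n$ integers, all equal to $(1+o(1))d$. By a union bound, we may therefore treat $\hat d$ as deterministic when proving that an event holds w.o.p.

For a $K\times K$ matrix $\theta$, write $\theta^\uparrow=[\theta_{z_iz_j}]_{i,j}$. For fixed symmetric $h$ and $\theta$, put $H=h^\uparrow/\sqrt{\hat d}$ and
$$X(h,\theta)=H\circ(A-\mathbb EA)-D(H)+\theta^\uparrow/n .$$
Then $\|M(H)-X(h,B\circ h\circ\mu)\|=o(1)$.

The next lemma is a variant of Theorem 2.12 of Bandeira et al. (2024) in which the mean is not tied to the variance profile.

**Lemma 2.** *Suppose $\rho(B\circ h\circ h)<1$. There is $c>0$ such that, w.o.p.:*

*(i) $\lambda_{\max}(X(h,\theta))\le1-c$ if $\rho(\theta)<1$;*

*(ii) $\lambda_{\max}(X(h,\theta))\ge1+c$ if $\rho(\theta)>1$;*

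*(iii) $\lambda_{\max}(X(h,\theta))\ge1-t$ for any fixed $t>0$, if $\rho(\theta)=1$.*

*Proof.* Let $\Theta=\theta^\uparrow/n$ and $V_{ij}=\operatorname{Var}(H_{ij}A_{ij})$. By Chernoff's bound, we may replace $D(H)$ with $\operatorname{diag}(V\mathbf1)$. If $\zeta$ is the diagonal of $Z$, then
$$\mathbb E[\bar XZ\bar X]=\operatorname{diag}(V\zeta)+V\circ Z^\top .$$
The last term has Frobenius norm $O(\|Z\|/\sqrt n)$. For bounded $Z$, the matrix in the definition of $\lambda^\sharp$ is thus
$$\Theta+Z^{-1}+\operatorname{diag}\big(V(\zeta-\mathbf1)\big)+o(1).\tag{5}$$

The nonnegative matrix $W=[B_{\ell\ell'}h_{\ell\ell'}^2\pi_{\ell'}]$ has spectral radius below one. Put $\psi=(I-W)^{-1}\mathbf1\ge\mathbf1$ and $\kappa=\max_\ell\psi_\ell$. On bounded vectors that are constant on communities, $V$ acts as $W$ up to $o(1)$.

(i) Let $\tau=\min\{1,1-\rho(\theta)\}$, $s=\tau/(2\kappa^2)$ and $x_i=1+s\psi_{z_i}$. Then $1/x_i\ge1-\tau/2$, while $\lambda_{\max}(\Theta)\le1-\tau+o(1)$. With $G=\operatorname{diag}(x)$, the matrix $Z=(G^{-1}-\Theta)^{-1}$ is therefore positive definite and bounded.

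The identity $Z=G+G\Theta G+G\Theta Z\Theta G$ gives $\zeta_i=x_i+O(1/n)$. Up to $o(1)$, the matrix (5) is then diagonal, with entries
$$\frac1{1+s\psi_\ell}+s(\psi_\ell-1)\le1-s+s^2\kappa^2\le1-\frac s2 .$$

(ii) Fix $0<t<(\rho(\theta)-1)/(5\kappa)$, and suppose that $\lambda^\sharp<1+t$ along a subsequence. Take $Z$ with objective value below $1+t$ and replace it by $(Z^{-1}+tI)^{-1}\preceq Z$. Now $\|Z\|\le1/t$, and the value has risen by at most $t$. With $u=(\mathbf1-\zeta)_+$, (5) gives for large $n$
$$\Theta+Z^{-1}\preceq(1+3t)I+\operatorname{diag}(Vu).\tag{6}$$

Since $(Z^{-1})_{ii}\ge1/\zeta_i\ge2-\zeta_i$, the diagonal of (6) yields $u\le4t\mathbf1+Vu$. The vector $\bar u$ of maxima of $u$ over communities thus satisfies $\bar u\le5t\mathbf1+W\bar u$. Hence $\bar u\le5t\psi$ and $Vu\le5t(\kappa-1)\mathbf1+o(1)$. Then (6) gives $\rho(\theta)\le1+5t\kappa$, a contradiction.

(iii) Apply (ii) to $(1+t')\theta$ for small $t'>0$. This changes the matrix by $O(t')$ in norm. $\square$

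### C.3 Power When the Limit Is Frustrated

Suppose that $\mu$ has a frustrated component $\mathcal C$ with $\Lambda=\Lambda(\mu^{\mathcal C})>1$. We claim that
$$\rho(B\circ|\mu^{\mathcal C}|\circ\mu^{\mathcal C})<\Lambda .$$
Otherwise, let $x$ be a top eigenvector for the left side. Comparing quadratic forms term by term shows that $|x|$ is the Perron vector for the right side, so it is positive on $\mathcal C$. It also shows that $x_\ell x_{\ell'}\mu_{\ell\ell'}\ge0$ on $\mathcal C$. This contradicts frustration.

For $h=\mu^{\mathcal C}/\Lambda$ we thus have
$$\rho(B\circ h\circ\mu)=1,\qquad\rho(B\circ|h|\circ\mu)<1,\qquad\rho(B\circ h\circ h)=1/\Lambda<1 .$$
Enlarge $h$ slightly and take a rational approximation. The first quantity now exceeds one, and the other two remain below one. By Lemma 2, $\Delta(H)$ exceeds a positive constant w.o.p. The threshold in $\mathcal R_1$ is $O(\sqrt{\log n/d})=o(1)$, so Algorithm 1 rejects.

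This proves (a), and it proves (b) when $\mu$ is frustrated.

### C.4 Power When the Limit Is Balanced

In the remaining case of (b), $\mu$ is connected and not frustrated, $\Lambda=\Lambda(\mu)>1$, and $\sqrt{nd}\,\varepsilon(m_n)\to\infty$. The test is invariant under $A_{ij}\mapsto s_{z_i}s_{z_j}A_{ij}$, so we may assume $\mu\ge0$.

Passing to subsequences, there is a fixed pair $(p,q)$, possibly with $p=q$, such that
$$\sqrt d\,(m_n)_{pq}=-b_n,\qquad b_n\to0,\qquad\sqrt n\,b_n\to\infty .$$
Let $F$ be the $K\times K$ indicator matrix of $\{(p,q),(q,p)\}$. For $|x|\le b_n$, let $\mathbb P^x$ be the law with this mean sign replaced by $x/\sqrt d$. The true law is $\mathbb P^{-b_n}$. Every sequence of these laws satisfies Assumption 1 with the same $\mu$, so the estimates below are uniform in $x$.

*Step 1: choice of weights.* Put $h^0=\mu/\Lambda$ and $\theta^0=B\circ h^0\circ\mu$. Then $\rho(B\circ h^0\circ h^0)<1$, and $\rho(\theta^0)=1$ is a simple eigenvalue with a positive eigenvector. Removing the corresponding rank-one term from $\theta^0$ makes $\rho$ less than one. So does subtracting $\tau F$, for a small fixed $\tau>0$.

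Apply Lemma 2 with $h^0$ to $\theta^0$ and to these two modifications, and use rank-one interlacing for the second eigenvalue. Then choose a rational $h\ge0$ close to $h^0$ with $h_{pq}>0$. By the block norm bounds, this changes $M$ by $O(\|h-h^0\|_\infty)$. For some $c\in(0,1/4)$, the matrix $M=M(H)$ therefore satisfies, w.o.p.,
$$\lambda_1(M)\ge1-c,\qquad\lambda_2(M)\le1-3c,\qquad\lambda_1(M-\tau F^\uparrow/n)\le1-3c .$$
Consequently, w.o.p.,
$$\gamma(H)\ge2c,\qquad v^\top F^\uparrow v/n\ge2c/\tau,\qquad\|D(H)\|\le C,\qquad w\le C/\sqrt d .\tag{7}$$

*Step 2: $N(H)=O(n^{-1/2})$ w.o.p.* We use a leave-one-out argument, as in Abbe et al. (2020). Form $M^{(i)}$ in the same way as $M$, with the same $\hat d$, after deleting the edges at node $i$. Its top eigenvector $v^{(i)}$ is independent of row $i$ of $A$. Step 1, applied to the other $n-1$ nodes, gives $\lambda_1(M^{(i)})\ge1-c>0$, so $v^{(i)}_i=0$.

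Put $r_i=\min_\pm\|v\pm v^{(i)}\|$, $r=\max_ir_i$, and
$$T_i=\sum_jH_{ij}A_{ij}v^{(i)}_j,\qquad U_i^2=\sum_jH_{ij}^2|A_{ij}|(v^{(i)}_j)^2 .$$
Since $\lambda_1(M^{(i)})-\lambda_2(M)\ge2c$, the first argument in the proof of Lemma 1 gives
$$r_i\le C\|(M-M^{(i)})v^{(i)}\|\le C(|T_i|+wU_i).$$
Moreover $|v_j|\le r_j$ for every $j$, so $\|v^{(i)}\|_\infty\le2r$.

Let $L=\log^{3/2}n$. Bernstein's inequality, conditionally on $v^{(i)}$, shows that w.o.p.
$$|T_i|\le C\sqrt{L/n}+\frac{CL}{\sqrt d}\|v^{(i)}\|_\infty,\qquad U_i^2\le\frac Cn+\frac{CL}d\|v^{(i)}\|_\infty^2 .$$
As $L^2=o(d)$, we obtain $r\le C\sqrt{L/n}+o(r)$, and hence $r=O(\sqrt{L/n})$. Then $U_i^2=O(1/n)$ and
$$N(H)\le\max_i(U_i+wr_i)=O(n^{-1/2}).$$

*Step 3: the drift.* Let $H^-$ be $H$ with the $(p,q)$ and $(q,p)$ blocks negated, so that $|H^-|=H$. The law of $|A|$ does not depend on $x$. Given $|A|$, the matrix $M(H^-)$ under $\mathbb P^{-b_n}$ has the law of $M(H)$ under $\mathbb P^{b_n}$. With $f(x)=\mathbb E^x[\lambda(H)\mid|A|]$, we therefore have
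$$\mathbb E^{-b_n}\big[\Delta(H^-)\,\big|\,|A|\big]=f(b_n)-f(-b_n).$$

Differentiating the product measure gives
$$f'(x)=\frac1{\sqrt d}\,\mathbb E^x\big[J\,\big|\,|A|\big],\qquad J=\sum_e\frac{\lambda^{e,+}-\lambda^{e,-}}2 .$$
The sum runs over the present edges in block $(p,q)$, and $\lambda^{e,\pm}$ is $\lambda(H)$ with $A_e$ set to $\pm1$.

On the event (7), Lemma 1 shows that each summand is $2H_ev_iv_j+O(H_e^2(v_i^2+v_j^2))$. The errors sum to $O(\|D(H)\|)=O(1)$. By the block norm bound for $|A|-\mathbb E|A|$, w.o.p.
$$J=\frac{h_{pq}}{\sqrt{\hat d}}\,v^\top(F^\uparrow\circ|A|)v+O(1)=\frac{h_{pq}B_{pq}\,d}{\sqrt{\hat d}}\cdot\frac{v^\top F^\uparrow v}n+O(1)\ge c'\sqrt d$$
for a constant $c'>0$. Since $|J|\le Cn^2$ always, $\mathbb E(c'-f'(x))_+$ is negligible, uniformly in $x$. Integrating over $x$ and using Markov's inequality, $f(b_n)-f(-b_n)\ge c'b_n$ with probability tending to one.

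*Step 4: conclusion.* Steps 1 and 2 apply to both $H$ and $H^-$, by the equality in law in Step 3. Since $N\le w=O(1)$ always, (3) and Step 2 give
$$\mathbb E\operatorname{Var}\big(\Delta(H^-)\,\big|\,|A|\big)=O(1/n).$$
As $\sqrt n\,b_n\to\infty$, we have $\Delta(H^-)\ge c'b_n/2$ with probability tending to one.

By (7), the regularity conditions of $\mathcal R_2$ hold w.o.p. for a small fixed rational $\delta$. The pair consisting of the block weights of $H^-$ and this $\delta$ has a fixed index in the enumeration. By Step 2, its threshold in $\mathcal R_2$ is $O(n^{-1/2})=o(b_n)$. Hence Algorithm 1 rejects with probability tending to one. $\square$
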